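# Limits of Sampled Memory for Time Series Disease Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal hidden Markov model of Li et al. forecasts a disease label with an encoder that passes one sampled hidden state from each visit to the next. We ask which forecasts can be computed from such a memory, if it holds $k$ independent posterior samples and the observations carry additive Gaussian noise. The answer depends on the metric. One sample always suffices for the Bayes accuracy. If the image decoder is injective and bounded, however, the Bayes probability can be computed only when it does not depend on earlier visits at all. In every other such model, the least error on any bounded open set of records is $e^{-\Theta(k)}$. If the hidden risk also has no atoms, no finite $k$ attains the Bayes AUC, and no recalibration recovers the Bayes probability. For injective decoders that may be unbounded, we characterize the models in which all labels can be forecast exactly, and show that one sample then suffices. The hidden Markov dynamics are arbitrary throughout.

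## 1. Introduction

Forecasting an irreversible disease from a series of visits requires a summary of the earlier ones. In the Causal Hidden Markov Model (Causal-HMM) of Li et al. [1], this summary is a random draw. At visit $j$, the posterior network receives the new observation $o_j$ and the previous draw of the hidden state $h=(s,v,z)$. A classifier reads the disease-causative part $(s,v)$ of the last draw, and its output is averaged over the draws:

$$
\int q(y_T=+1\mid s_t,v_t)\prod_{j\le t}q(dh_j\mid h_{j-1},o_j). \tag{1}
$$

The draw $h_{t-1}$ thus has two duties. It should follow the posterior of the patient's state, and it must carry all that the forecast needs from the past. Li et al. find that longer histories do not improve their results, and attribute this to the last image being informative enough. This suggests a question: *when the history does matter, can a posterior draw pass it on to the forecast?*

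In a linear Gaussian model it can, even though Bayes' rule is nonlinear. Moreover, (1) needs to be right for only one binary label, which asks much less than reproducing the whole posterior. We show that bounded images nevertheless leave no exceptions, even with any finite number of draws. For Gaussian noise and an injective image decoder, our contributions are as follows.

- **For accuracy**, one draw reproduces the Bayes decision at any prescribed threshold (Proposition 4.2).
- **For probabilities**, with bounded images, an exact forecast is possible if and only if the history is irrelevant to the label. Otherwise the least error on a bounded open set is $e^{-\Theta(k)}$ (Theorem 4.3).
- **For AUC**, with bounded images, a relevant history and an atomless hidden risk, the Bayes value is never attained (Theorem 4.4).
- **Without boundedness**, all labels can be forecast exactly if and only if the past and present observations interact bilinearly in their joint log-density (Theorem 4.5).

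## 2. Related Work

The closest work on sequential auto-encoders is by Bayer et al. [2]. They show that an encoder which ignores future observations suffers a conditioning gap in the ELBO. That gap concerns the posterior of the whole trajectory. It can be positive in linear Gaussian models, where (1) can still be exact. **In contrast**, we study the forecast itself, for any training objective.

A second line of work asks what can be computed from finitely many samples. Halmos [3] showed that functionals with unbiased estimators are polynomials in the sampling law. This does not settle our question, because only the posteriors that some history produces are relevant. Block and Polyanskiy [4] give nearly sharp worst-case bounds for rules that select one of $k$ samples. Our lower bounds hold for each individual model and allow any function of the samples. We borrow the idea of continuing an expectation to complex parameters, which Linnik [5] uses for exponential families and Nacu and Peres [6] use for Bernoulli factories.

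There are also filters that move unweighted samples. The perturbed-observation update [7] with the Kalman gain is exact for linear Gaussian models, but is generally inexact otherwise [8]. Exact mean-field updates exist more broadly, but they depend on the current posterior law [9]. The construction in Theorem 4.5 adapts the perturbed-observation idea. For two scalar variables, its criterion is the constant local dependence studied by Jones [10].

## 3. Preliminaries

We use four classical facts of complex analysis [11, 12, 13].

**(C1) Phragmén–Lindelöf.** Let a function be holomorphic and $O(e^{C|\zeta|})$ on a closed sector of opening less than $\pi$. If it is bounded on the two sides, it is bounded. Also, a bounded holomorphic function on a closed half-plane is bounded by its supremum on the boundary line.

**(C2) Hadamard.** Two nonzero entire functions of order at most 2 with the same zeros and multiplicities differ by a factor $e^P$, where $P$ is a polynomial of degree at most 2.

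**(C3) Two constants.** For a nondegenerate real segment $J\subset\{|\zeta|\le\rho/2\}$ there is $\gamma>0$ with the following property. A holomorphic function bounded by 1 on $|\zeta|\le\rho$, and by $\epsilon\le1$ on $J$, is bounded by $\epsilon^\gamma$ on $|\zeta|\le\rho/2$.

**(C4) Poincaré–Volterra.** Analytic continuation of a germ along paths produces at most countably many germs at any given point.

We also use that a nonzero real-analytic function on Euclidean space vanishes only on a null set.

## 4. Methodology

**Problem Setup & Notations.** We condition on the personal attributes, so every object below may depend on them. The hidden states form a Markov chain on a standard Borel space, with arbitrary initial law and transitions. The image and clinical measurements at visit $j$ are

$$
o_j=(x_j,A_j)=f(h_j)+\varepsilon_j\in\mathbb R^d,\qquad f=(f_x,f_A).
$$

Here $f$ is Borel, and the $\varepsilon_j\sim\mathcal N(0,I)$ are independent of each other and of the chain. Fixed nondegenerate covariances for $x_j$ and for $A_j$ reduce to this case by whitening.

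Fix the last visit $t\ge2$. The label satisfies $\mathbb P(y_T=+1\mid h_{1:t},o_{1:t})=g(h_t)$, and we call $g$ the *hidden risk*. Write $w=o_{1:t-1}\in\mathbb R^n$ for the history and $o=o_t$ for the current observation. The Bayes forecast is

$$
F(w,o)=\mathbb P(y_T=+1\mid w,o).
$$

We say that *the history matters* if $F$ is not a function of $o$ alone. Each result will use some of the following assumptions.

- **(A1)** $f_x$ is injective.
- **(A2)** $f_x$ is bounded.
- **(A3)** The law of $g(h_t)$ has no atoms.

(A1) is assumed in [1]. (A2) says that clean pixel intensities are bounded, and places no restriction on $f_A$. (A3) holds for the Gaussian prior of [1] with a nonconstant linear-softmax classifier.

**Outline.** Section 4.1 defines the forecasters, and Section 4.2 constructs one. Sections 4.3 and 4.4 state the limits, which are proved in the supplementary material.

### 4.1. Sampled Memory

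Let $\Pi_w$ be the posterior law of the past path $\eta=h_{1:t-1}$ given $w$.

**Definition 4.1.** For $k\ge1$, a *$k$-sample forecaster* is a function

$$
G(w,o)=\int\psi(\eta^1,\dots,\eta^k,o)\,\Pi_w(d\eta^1)\cdots\Pi_w(d\eta^k),
$$

where $\psi$ is measurable with values in $[0,1]$. A *window* is a nonempty bounded open set $\Omega\subset\mathbb R^{n+d}$. The least error on it is

$$
\delta_k(\Omega)=\inf_G\ \mathbb E\big[\,|G-F|\,\mathbf 1_\Omega\big].
$$

If the encoder's draw $h_{t-1}$ follows its posterior given $w$, then (1) is a one-sample forecaster, whatever the last encoder step and the classifier are. Our lower bounds also allow $\psi$ to see entire paths. Our constructions use only their last states, but need not have the Gaussian form used in [1].

### 4.2. Forecasting Method

Let $K$ be the transition kernel into visit $t$, and put $\ell_o(h)=e^{-|o-f(h)|^2/2}$. Fix a threshold $\tau\in(0,1)$. We use rejection sampling [14], with $\tau$ as the default output.

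Move each of the $k$ stored states through $K$, and accept the result $h$ with probability $\ell_o(h)$. Report $g(h)$ for the first accepted state, or $\tau$ if there is none. Averaging the report gives a $k$-sample forecaster $G_k$.

**Proposition 4.2 (Accuracy).** *In every model, $G_k-\tau$ has the sign of $F-\tau$. In particular, $G_1$ with $\tau=1/2$ attains the Bayes accuracy. For every window there is $c>0$ such that $\delta_k(\Omega)\le e^{-ck}$ for all $k$.*

*Proof.* Each proposal is accepted with probability $\alpha=(2\pi)^{d/2}p(o\mid w)$. An accepted state has the law of $h_t$ given $(w,o)$. Hence

$$
G_k-\tau=\big(1-(1-\alpha)^k\big)(F-\tau).
$$

The function $\alpha$ is positive and continuous, so it is bounded below on $\Omega$. ∎

### 4.3. Limits for Bounded Images

If the history does not matter, the choice $\psi=F(o)$ is exact. For bounded images this is the only exact case.

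**Theorem 4.3 (Probabilities).** *Assume (A1) and (A2), and suppose that the history matters. For every window $\Omega$ there are $c,C>0$, depending on the model and on $\Omega$, such that*

$$
e^{-Ck}\le\delta_k(\Omega)\le e^{-ck}\qquad\text{for all }k\ge1.
$$

**Remark 1.** The theorem also constrains imperfect encoders. Let $\widehat F$ be any forecast of the form (1). Let $\bar q_w$ be the law of its draw $h_{t-1}$, and let $\pi_w$ be the true posterior of $h_{t-1}$. Replacing $\bar q_w$ by $\pi_w$ changes the forecast by at most their total variation distance. Therefore

$$
\mathbb E\big[\big(|\widehat F-F|+\mathrm{TV}(\bar q_w,\pi_w)\big)\mathbf 1_\Omega\big]\ge\delta_1(\Omega)>0.
$$

No increase in network capacity sends both errors to zero.

A biased forecast might still rank patients correctly, in which case the AUC would be unaffected. The next result excludes this.

**Theorem 4.4 (Ranking).** *Assume (A1)–(A3), and suppose that the history matters. Let $G$ be a $k$-sample forecaster. There is no Borel function $\Theta$ such that $F=\Theta(G)$ almost everywhere on some window. Consequently $\mathrm{AUC}(G)<\mathrm{AUC}(F)$.*

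**Remark 2.** The history matters under mild conditions. Suppose that $K(h,\cdot)=\mathcal N(\mu(h),\Sigma)$ for a fixed $\Sigma\succ0$, and that $\mu(h_{t-1})$ has a density. Then it matters for every $g$ that is not almost surely constant (Supplement A).

Both theorems come from letting the history take complex values. The poles of a $k$-sample forecaster lie in a fixed set that does not depend on $o$. Along each line, and for almost every $o$, the Bayes forecast has no pole in that set. Finally, with bounded images, a forecast that has no poles along a line of images is constant on that line.

### 4.4. Unbounded Images

Without (A2), exact forecasts that use the history do exist. We characterize the models in which they exist for every label.

**Theorem 4.5 (Exact models).** *Assume (A1). The following are equivalent.*

1. *For every measurable $g$ with values in $[0,1]$, there is a $k$ such that some $k$-sample forecaster equals $F$ almost everywhere.*
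2. *There are functions $b_1,b_2$ and a matrix $M$ with $\log p(w,o)=b_1(w)+b_2(o)+w^\top Mo$.*
3. *Some kernel $q(dh_t\mid h_{t-1},o)$ maps the posterior of $h_{t-1}$ given $w$ to the posterior of $h_t$ given $(w,o)$, for almost every $o$ and all $w$.*

*If these fail, then for every window $\Omega$ there is a nonzero complex measure $\mu$ such that $\delta_k(\Omega)=e^{-\Theta(k)}$ whenever $\int g\,d\mu\ne0$.*

Thus exactness for all labels is possible either with one sample or with no finite number of them.

## 5. Examples and Analysis

### 5.1. Size of the Error

The constants in Theorem 4.3 depend on the model, and the error with one sample can be large. Take a state $h\in\{0,1\}$ that never changes, with $f(h)=g(h)=h$ and a uniform prior. Let $p=\mathbb P(h=1\mid w)$, which ranges over $(0,1)$. Let $L\ge1$ be the likelihood ratio of the current image. Then $F=Lp/(Lp+1-p)$, while every one-sample forecaster is affine in $p$.

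The difference $F-p$ tends to zero at both endpoints. It equals $(\sqrt L-1)/(\sqrt L+1)$ at $p=1/(1+\sqrt L)$. The supremum error of any affine function is at least half of this value, which is $1/4$ when $L=9$.

### 5.2. Ablation of the Assumptions

**Without injectivity.** Suppose that $f$ is constant on the states reachable at visit $t$. Then $F=\int Kg\,d\Pi_w$. This is a one-sample forecaster, and it can depend on $w$.

**Without boundedness.** Linear Gaussian models satisfy condition 2 of Theorem 4.5, and so do some non-Gaussian ones. Let $t=2$, $d=1$ and $f(h)=h$. Let $\lambda$ be the law of a $\mathcal N(0,\Gamma)$ vector in $\mathbb R^2$ plus a vector of independent random signs, where $0\prec\Gamma\prec I$ and $\Gamma_{12}\ne0$. Give $(h_1,h_2)$ the law proportional to $e^{(h_1^2+h_2^2)/2}\lambda$. Then

$$
p(w,o)\propto\cosh w\,\cosh o\ \exp\!\big(\tfrac12(w,o)(\Gamma-I)(w,o)^\top\big),
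$$

so one sample forecasts every label exactly.

**Without an atomless risk.** Let $t=2$ and $f(h)=h$ on $\{\pm1,\pm2\}$, with $h_1$ uniform. From $h$, move to $\operatorname{sign}(h)$ with probability $1/2$, and to each of $\pm2$ with probability $1/4$. Let $g=\mathbf 1_{\{\pm2\}}$. The history matters, and

$$
\frac1F=\int\frac{4\,K\ell_o}{\ell_o(2)+\ell_o(-2)}\,d\Pi_w .
$$

The integrand is bounded uniformly in $o$. For small $\epsilon>0$, the function $1-\epsilon/F$ is therefore a one-sample forecaster with the Bayes AUC. Theorem 4.3 still applies to this model.

## 6. Conclusion and Future Work

Under Gaussian noise and (A1)–(A3), finitely many posterior samples can pass a relevant history on to the Bayes decision, but not to the Bayes ranking or probability. The obstruction concerns memories made of posterior samples. It does not apply to an encoder that also stores the history deterministically.

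Three questions remain open. We have not matched the two constants in Theorem 4.3. Theorem 4.4 proves that the Bayes AUC is not attained, but gives no gap that is uniform over forecasters. For unbounded decoders that fail the criterion of Theorem 4.5, we have not classified the individual labels that can still be forecast exactly.

## References

[1] J. Li, B. Wu, X. Sun, Y. Wang. Causal hidden Markov model for time series disease forecasting. CVPR, 2021.

[2] J. Bayer, M. Soelch, A. Mirchev, B. Kayalibay, P. van der Smagt. Mind the gap when conditioning amortised inference in sequential latent-variable models. ICLR, 2021.

[3] P. R. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.* 17, 1946.

[4] A. Block, Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658.

[5] Yu. V. Linnik. *Statistical Problems with Nuisance Parameters.* AMS, 1968.

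[6] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15, 2005.

[7] G. Burgers, P. J. van Leeuwen, G. Evensen. Analysis scheme in the ensemble Kalman filter. *Mon. Weather Rev.* 126, 1998.

[8] F. Le Gland, V. Monbet, V.-D. Tran. Large sample asymptotics for the ensemble Kalman filter. In *The Oxford Handbook of Nonlinear Filtering*, 2011.

[9] E. Calvello, S. Reich, A. M. Stuart. Ensemble Kalman methods: a mean field perspective. arXiv:2209.11371.

[10] M. C. Jones. Constant local dependence. *J. Multivariate Anal.* 64, 1998.

[11] J. B. Conway. *Functions of One Complex Variable I.* Springer, 1978.

[12] T. Ransford. *Potential Theory in the Complex Plane.* Cambridge, 1995.

[13] O. Forster. *Lectures on Riemann Surfaces.* Springer, 1981.

[14] J. von Neumann. Various techniques used in connection with random digits. *NBS Appl. Math. Series* 12, 1951.

[15] S. Clémençon, G. Lugosi, N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.* 36, 2008.

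---

# Supplementary Material

## A. Complex Histories

Let $U(\eta)=(f(h_1),\dots,f(h_{t-1}))\in\mathbb R^n$ and $\nu(d\eta)=e^{-|U|^2/2}\,\mathbb P(d\eta)$. For $w\in\mathbb C^n$, define the complex measure

$$
m_w(dh)=\int e^{w\cdot U(\eta)}K(h_{t-1},dh)\,\nu(d\eta).
$$

It is entire in $w$ and absolutely continuous with respect to the law of $h_t$. Writing $m(\phi)=\int\phi\,dm$, put

$$
D(w)=m_w(1),\qquad Z(w,o)=m_w(\ell_o),\qquad N(w,o)=m_w(g\ell_o).
$$

For real arguments, $\Pi_w=e^{w\cdot U}\nu/D(w)$ and $p(w,o)\propto e^{-|w|^2/2}Z(w,o)$. Hence, for every $k$-sample forecaster $G$,

$$
F=N/Z,\qquad G=R/D^k, \tag{2}
$$

where $R(\cdot,o)$ is entire. For real $o$ we have

$$
|N|,|Z|\le Z(\operatorname{Re}w,o)\le D(\operatorname{Re}w)\le e^{|\operatorname{Re}w|^2/2},\qquad |R|,|D|^k\le D(\operatorname{Re}w)^k. \tag{3}
$$

Both $N$ and $Z$ extend to entire functions of $(w,o)$, bounded by $e^{(|w|^2+|o|^2)/2}$. In particular, $F$ is real-analytic.

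**Lemma A.1.** *Assume (A1). If $\mu$ is a nonzero complex measure, then $\mu(\ell_o)\ne0$ for almost every $o$.*

*Proof.* Since $f$ is a Borel injection, its pushforward of $\mu$ is nonzero. Up to a constant, $o\mapsto\mu(\ell_o)$ is the Gaussian convolution of that pushforward. It is real-analytic, and its Fourier transform is nonzero. ∎

Call $a\in\mathbb R^n$ an *image direction* if it is supported on the coordinates of $x_{t-1}$. Under (A2), $a\cdot U$ is then bounded.

**Lemma A.2.** *Assume (A1). If the history matters, then $\partial_aF\not\equiv0$ for some image direction $a$.*

*Proof.* Suppose not. Fix $(w,o)$, and put $c=F(w,o)$ and $r=K[\ell_o(g-c)]$. For every image direction $a$,

$$
\int e^{a\cdot U}\,r(h_{t-1})\,\Pi_w(d\eta)=\frac{(N-cZ)(w+a,o)}{D(w)}=0.
$$

Uniqueness of Laplace transforms and injectivity of $f_x$ give $r(h_{t-1})=0$ almost surely. Hence $N(w',o)=cZ(w',o)$ for all $w'$, so the history does not matter. ∎

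*Proof of Remark 2.* If the history does not matter, the same argument gives $r(h_{t-1})=0$ almost surely. The Gaussian convolution of $\ell_o(g-c)$ then vanishes on a set of positive measure. It is analytic, so it vanishes everywhere. Thus $g=c$ almost everywhere. ∎

**Restriction to a line.** For real $w_0$ and $a$, write $F_o(\zeta)=F(w_0+\zeta a,o)$, and define $G_o$ likewise. Both are meromorphic on $\mathbb C$. Let $\zeta_1,\zeta_2,\dots$ be the zeros of $D(w_0+\zeta a)$, if any. By (2), every pole of $G_o$ is one of the $\zeta_j$.

Let $\mu_j$ be the first nonzero Taylor coefficient of $\zeta\mapsto m_{w_0+\zeta a}$ at $\zeta_j$. If $\mu_j(\ell_o)\ne0$, then $N$ vanishes at $\zeta_j$ to at least the order of $Z$. By Lemma A.1, for almost every $o$ and all $j$,

$$
F_o\text{ is holomorphic at }\zeta_j,\qquad F_o(\zeta_j)=\frac{\mu_j(g\ell_o)}{\mu_j(\ell_o)}. \tag{4}
$$

## B. Two Lemmas on Poles

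**Lemma B.1.** *Let $L(\zeta)=\int e^{\zeta u}\lambda(du)$, where $\lambda$ is a nonzero finite positive measure with compact support in $\mathbb R$. If $E$ is entire and $|E(\zeta)L(\zeta)|\le L(\operatorname{Re}\zeta)$ on $\mathbb C$, then $E$ is constant.*

*Proof.* On $\mathbb R$, the function $\kappa=\log L$ is convex and Lipschitz, and $|E|\le1$. Put

$$
\Delta(\zeta)=\kappa(\operatorname{Re}\zeta)-\log|L(\zeta)|.
$$

Then $\Delta\ge0$ and $\log^+|E|\le\Delta$.

Consider a disc with real centre $r$ and radius $\rho$. The mean of $\log|L|$ over it is at least $\kappa(r)$, by subharmonicity. The mean of $\kappa(\operatorname{Re}\zeta)$ is at most $\frac12[\kappa(r+\rho)+\kappa(r-\rho)]$, by convexity and symmetry. So the mean of $\Delta$ is at most $\frac12[\kappa(r+\rho)+\kappa(r-\rho)-2\kappa(r)]$.

For $b\neq0$, the disc of radius $|b|$ about $r+ib$ lies in the disc of radius $2|b|$ about $r$, and has a quarter of its area. Since $\log^+|E|$ is subharmonic and $\Delta\ge0$,

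$$
\log^+|E(r+ib)|\le2\big[\kappa(r+2b)+\kappa(r-2b)-2\kappa(r)\big]. \tag{5}
$$

The right side is $O(|b|)$, so $E$ has exponential type. On the ray $b=r/4>0$ it is $o(r)$, because $\kappa(r)/r$ has a finite limit as $r\to+\infty$.

For $\epsilon>0$, the function $E(\zeta)e^{i\epsilon\zeta}$ is therefore bounded on this ray, and bounded by 1 on $\mathbb R$. The ray splits the upper half-plane into two sectors of opening less than $\pi$. By (C1), the function is bounded on both, and hence bounded by 1. Letting $\epsilon\to0$ gives $|E|\le1$ on the upper half-plane. The lower half-plane is symmetric, and Liouville's theorem finishes the proof. ∎

**Lemma B.2.** *Let $(w_0,o_0)\in\Omega$ and $a\in\mathbb R^n$. Suppose that $F_{o_0}$ has a pole at a point $\zeta_*$ with $D(w_0+\zeta_*a)\ne0$. Then $\delta_k(\Omega)\ge e^{-Ck}$ for some $C$ and all $k\ge1$.*

*Proof.* Below, $c$ and $C$ are positive constants that do not depend on $k$, $\psi$ or $o$.

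Choose a closed disc $B$ about $\zeta_*$ on which $D(w_0+\zeta a)\ne0$ and $Z(w_0+\zeta a,o_0)$ vanishes only at $\zeta_*$. Let $m$ be the order of the pole. The integral

$$
I(o)=\oint_{\partial B}(\zeta-\zeta_*)^{m-1}F_o(\zeta)\,d\zeta
$$

is nonzero at $o_0$. By continuity, there is a ball $O$ about $o_0$ on which $|I(o)|\ge c$ and $\min_{\partial B}|Z|\ge c$. Shrink $O$ and choose a real cube $Q$ about $w_0$ so that $Q\times O\subset\Omega$.

Fix $o\in O$. Since $G_o$ is holomorphic on $B$, its corresponding integral is zero. Hence $\max_{\partial B}|F_o-G_o|\ge c$. The entire function

$$
\Psi=ND^k-RZ=ZD^k(F-G)
$$

of $w\in\mathbb C^n$ thus has modulus at least $e^{-Ck}$ at some point of $w_0+(\partial B)a$.

Choose $\rho$ so that this set and $Q$ lie in the polydisc of radius $\rho/2$. By (3), $|\Psi|\le e^{C_1k}$ on the polydisc of radius $\rho$, for a constant $C_1$. Put $\widetilde\Psi=e^{-C_1k}\Psi$ and $\epsilon=\max_Q|\widetilde\Psi|$. Applying (C3) one coordinate at a time gives $|\widetilde\Psi|\le\epsilon^{\gamma^n}$ on the smaller polydisc. Hence $\epsilon\ge e^{-Ck}$.

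Cauchy's estimates bound $\nabla\widetilde\Psi$ on $Q$ by a constant, so $\int_Q|\widetilde\Psi|\ge c\,\epsilon^{n+1}$. Since $ZD^k\le e^{Ck}$ on $Q$, we obtain

$$
\int_Q|F-G|\,dw\ge e^{-Ck}.
$$

Integrate over $o\in O$, and use that $p(w,o)$ is bounded below on $Q\times O$. ∎

## C. Proof of Theorem 4.3

The upper bound is in Proposition 4.2. For the lower bound, Lemma A.2 and analyticity give an image direction $a$ and a point $(w_0,o_0)\in\Omega$ with $\partial_aF\ne0$. Move $o_0$ slightly so that (4) also holds.

The function $F_{o_0}$ is not constant. By (A2), $L(\zeta)=Z(w_0+\zeta a,o_0)$ has the form required in Lemma B.1. By (3), $|F_{o_0}L|\le L(\operatorname{Re}\zeta)$. Hence $F_{o_0}$ has a pole. By (4), this pole is not a zero of $D$, so Lemma B.2 applies. ∎

## D. Proof of Theorem 4.4

Suppose that $F=\Theta(G)$ almost everywhere on a window. By Lemma A.2 and analyticity, we may shrink it to a product of balls $W\times O$ on which $\partial_aF\ne0$, for an image direction $a$. By Fubini's theorem, there are $w_0\in W$ and an open interval $I$, with $w_0+Ia\subset W$, such that for almost every $o\in O$,

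$$
F_o=\Theta(G_o)\quad\text{almost everywhere on }I. \tag{6}
$$

Call $o\in O$ *good* if (4) and (6) hold. Almost every $o\in O$ is good.

**Step 1: $G_o$ has a pole.** For good $o$, the function $F_o$ is not constant, so neither is $G_o$. Apply Lemma B.1 with $L(\zeta)=D(w_0+\zeta a)^k$. This is the Laplace transform of a $k$-fold convolution with compact support, and (3) gives the required bound. So $G_o$ has a pole, which must be one of the $\zeta_j$.

**Step 2: a countable set of values.** Consider the open intervals $J$ with rational endpoints on which $\Theta$ agrees almost everywhere with a real-analytic function. That function is determined by $\Theta$ and $J$. Let $\mathcal G$ be the set of germs obtained from these countably many functions by analytic continuation. By (C4), $\mathcal G$ has countably many germs at each point.

For each integer $m$ and each germ of $\mathcal G$ at $m$, continue the germ along $[m,\infty)$ if possible, and record its limit if a finite one exists. The set $\mathcal C\subset\mathbb C$ of recorded limits is countable and does not depend on $o$.

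**Step 3: if $o$ is good and $G_o$ has a pole at $\zeta_j$, then $F_o(\zeta_j)\in\mathcal C$.** Let $X$ be the set where $F_o$ and $G_o$ are finite and $G_o'\ne0$. Its complement is closed and discrete, so $X$ is path-connected. Each $\zeta\in X$ defines a germ $F_o\circ G_o^{-1}$ at $G_o(\zeta)$, and paths in $X$ continue these germs into one another.

The function $G_o$ maps some subinterval of $I$ diffeomorphically onto an interval $J$ with rational endpoints. By (6), $F_o\circ G_o^{-1}=\Theta$ almost everywhere on $J$. Hence all these germs belong to $\mathcal G$.

Near $\zeta_j$, the function $G_o$ is a negative power of a local coordinate. For large $m$, the ray $[m,\infty)$ therefore lifts to a path in $X$ that tends to $\zeta_j$. Along this path $F_o$ tends to $F_o(\zeta_j)$, which proves the claim.

**Step 4: contradiction.** By Steps 1 and 3 and by (4), every good $o$ satisfies

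$$
\mu_j\big((g-c)\ell_o\big)=0\quad\text{for some }j\text{ and some }c\in\mathcal C.
$$

Each $\mu_j$ is nonzero and absolutely continuous with respect to the law of $h_t$. By (A3), $(g-c)\mu_j$ is nonzero too. By Lemma A.1, each of these countably many equations holds only on a null set. This is a contradiction, so no such $\Theta$ exists.

**The AUC.** Let $p=\mathbb P(y_T=+1)\in(0,1)$, and let $(F',G')$ be an independent copy of $(F,G)$. Count ties as one half. Symmetrizing the definition of the AUC gives the standard identity (cf. [15])

$$
\mathrm{AUC}(G)=\frac12+\frac{\mathbb E[(F-F')\operatorname{sign}(G-G')]}{4p(1-p)}.
$$

This is maximized by $G=F$. Since $F$ is analytic and nonconstant, $F\ne F'$ almost surely. Equality of the two AUCs would therefore force $\mathbf 1\{G'<G\}=\mathbf 1\{F'<F\}$ almost surely.

Integrating over the primed copy shows that $\Phi(F)$ is a Borel function of $G$, where $\Phi$ is the continuous distribution function of $F$. Applying the quantile function makes $F$ almost surely a Borel function of $G$, which we have excluded. ∎

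## E. Proof of Theorem 4.5

Condition 3 implies condition 1, by taking $\psi=\int g\,dq$. Condition 2 is equivalent to the same statement for $\log Z$.

**If condition 2 fails.** We claim that there are $(w_0,o_0)\in\Omega$, $a\in\mathbb R^n$ and $\zeta_*\in\mathbb C$ such that $w_*=w_0+\zeta_*a$ satisfies

$$
Z(w_*,o_0)=0\ne D(w_*). \tag{7}
$$

Given (7), the measure $\mu=\ell_{o_0}m_{w_*}$ is nonzero. If $\mu(g)\ne0$, then $F_{o_0}$ has a pole at $\zeta_*$. Lemma B.2 and Proposition 4.2 give $\delta_k(\Omega)=e^{-\Theta(k)}$. Some indicator $g$ has $\mu(g)\ne0$, so condition 1 fails.

To prove the claim, suppose that (7) never occurs. Fix $(w_0,o_0)\in\Omega$, $a\in\mathbb R^n$ and $e\in\mathbb R^d$, and put

$$
S(\zeta,\xi)=Z(w_0+\zeta a,\,o_0+\xi e).
$$

For real $\xi$ near 0, the zeros of $S(\cdot,\xi)$ lie in a fixed discrete set. By the argument principle, their multiplicities do not depend on $\xi$. By (C2), $\log S(\zeta,\xi)-\log S(\zeta,0)$ is a polynomial in $\zeta$ of degree at most 2. Analyticity extends this to all real $\xi$. On $\mathbb R^2$ we can therefore write

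$$
\log\frac{S(\zeta,\xi)\,S(0,0)}{S(\zeta,0)\,S(0,\xi)}=\beta_2(\xi)\zeta^2+\beta_1(\xi)\zeta. \tag{8}
$$

For each real $\zeta$, the $\xi$-derivative of the left side is meromorphic in $\xi$, with simple poles and integer residues. Taking $\zeta=\pm1$ extends $\beta_1'$ and $\beta_2'$ meromorphically. At any fixed complex $\xi$, the residue of $\beta_2'\zeta^2+\beta_1'\zeta$ is a polynomial in $\zeta$. It takes integer values on $\mathbb R$ and vanishes at 0, so it is zero.

Thus $S(\pm1,\cdot)$ and $S(0,\cdot)$ have the same zeros and multiplicities. By (C2), $\beta_1$ and $\beta_2$ are polynomials.

On $\mathbb R^2$ we have $|\log S|=O(1+\zeta^2+\xi^2)$. The upper bound follows from (3), and the lower bound from the convexity of $\log Z+|o|^2/2$. So the polynomial in (8) has total degree at most 2. It vanishes on both axes, and is therefore a multiple of $\zeta\xi$.

It follows that $\partial_a^2\partial_e\log Z=\partial_a\partial_e^2\log Z=0$ on $\Omega$, for all $a$ and $e$. By polarization and analyticity, the mixed Hessian of $\log Z$ is constant. This is condition 2, and the claim follows.

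**Condition 2 implies condition 3.** Write $Z(w,o)=H_1(w)H_2(o)e^{w^\top Mo}$. By (A1) we may identify the path $\eta$ with $U$. Under the posterior given $(w,o)$,

$$
\mathbb E\,e^{\lambda\cdot U}=\frac{Z(w+\lambda,o)}{Z(w,o)}=\frac{H_1(w+\lambda)}{H_1(w)}\,e^{\lambda^\top Mo}.
$$

So the posterior law of $U-Mo$ does not depend on $o$.

Fix $o$. Draw $(U,h_t)$ from the posterior given $(w,o)$. Independently draw $\tilde o\sim p(\cdot\mid w)$, and set

$$
V=U+M(\tilde o-o).
$$

Given $\tilde o$, the vector $V$ has the posterior law of $U$ given $(w,\tilde o)$. Hence $V\sim\Pi_w$.

The law of $(U,h_t,\tilde o)$ has a density with respect to its version at $w=0$. This density is proportional to $e^{w\cdot U}e^{w^\top M\tilde o}$, and so to $e^{w\cdot V}$. The conditional law of $h_t$ given $V$ is therefore the same for all $w$. This conditional law is a kernel that maps $\Pi_w$ to the posterior of $h_t$ given $(w,o)$.

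It remains to show that the kernel needs only the last block of $V$. Work at $w=0$, and write $U=(U_-,U_*)$ with $U_*=f(h_{t-1})$, and likewise $V=(V_-,V_*)$. Let $\mathsf B(U_*,\cdot)$ be the law of $U_-$ given $U_*$ under $\Pi_0$. By the Markov property, this is also the law of $U_-$ given $(U_*,h_t)$ under the posterior given $(0,o')$, for every $o'$.

Given $\tilde o$, the vector $V$ is a fixed translate of $U$. Thus the law of $V_-$ given $(V_*,h_t,\tilde o)$ does not involve $h_t$, and equals its law given $(V_*,\tilde o)$. The latter is $\mathsf B(V_*,\cdot)$, because $V$ given $\tilde o$ follows the posterior given $(0,\tilde o)$. Hence $V_-$ and $h_t$ are independent given $V_*$.

So the kernel depends on $V$ only through $V_*$, which determines the stored state $h_{t-1}$. To make it jointly measurable in $o$, run the construction at $w=0$ with $o$ drawn from a positive density, and take a regular conditional law of $h_t$ given $(V_*,o)$. This kernel works for almost every $o$ and all $w$. ∎
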